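\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\hK}{\widehat{\mathcal{K}}}
\newcommand{\hL}{\widehat{\mathcal{L}}}
\newcommand{\ve}{\varepsilon}
\newcommand{\Pos}{\mathrm{Pos}}
\newcommand{\Sep}{\mathrm{Sep}}
\newcommand{\PPT}{\mathrm{PPT}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Herm}{\mathrm{Herm}}
\newcommand{\SC}{\mathrm{sc}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\vol}{vol}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\title{A Generic Strong Converse for Cone-Restricted Hypothesis Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

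\begin{document}
\maketitle

\begin{abstract}
In quantum Stein's lemma the optimal exponent does not depend on the tolerated error. For separable or PPT measurements, this strong converse property has been established only for special families of states. In this work, we consider tests restricted to any sequence of convex cones that is closed under tensor products and permutations and has the single-copy identity in its interior. We show that, for every alternative state, the exponential strong converse holds at Lebesgue-almost every null state. At these states the cone-restricted hypothesis testing divergence satisfies an asymptotic equipartition property. The result extends to composite alternatives compatible with the cones. For a full-rank alternative we also identify explicit classes of null states at which it holds: all distillable states for the separable cone, all NPT states for the PPT cone, all full-rank two-qubit states for both, and all states for cones of exponentially growing Schmidt number. Lastly, we construct cones for which the strong converse fails at a full-rank qubit state, so the exceptional set cannot be removed from the general theorem. Our main tool converts any element of the cone whose expectation on i.i.d.\ inputs peaks at a full-rank null state into a reliable test, with no loss of rate.
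\end{abstract}

\tableofcontents

\section{Introduction}

An entropic measure is most informative when it marks a threshold, with a task being possible on one side and hopeless on the other. The relative entropy is the basic example. A test can accept $\rho^{\otimes n}$ with probability tending to one and $\sigma^{\otimes n}$ with probability $e^{-nr}$ whenever $r<D(\rho\|\sigma)$ \cite{HP}. At any larger rate, the probability of accepting $\rho^{\otimes n}$ decays exponentially \cite{ON}. The second statement is the \emph{exponential strong converse}. Because of it, the one-shot hypothesis testing divergence has the same regularization at every error tolerance, which is its asymptotic equipartition property (AEP).

George and Chitambar \cite{GC} asked how much of this theory survives when the positive semidefinite cone is replaced by a smaller one, such as the separable cone. They showed that restricted measures need not converge to the standard entropies. They also proved an AEP for the separable hypothesis testing divergence on classical-quantum states, where the restriction has no effect. This leaves a structural question. When the restriction does have an effect, is there still a sharp threshold, only in a different place?

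Half of the answer is known. Brand\~ao, Harrow, Lee and Peres \cite{BHLP} showed that at vanishing error the exponent is the regularized measured relative entropy. Their converse is weak, in that it allows a larger exponent at a fixed nonzero error. Finer results have been obtained for a pure state against white noise \cite{OH,HO} and for highly symmetric data-hiding states \cite{CWY,RSB}. We are not aware of a general result for separable or PPT measurements. Strong converses for other regularized quantities have been proved recently, including channel discrimination \cite{GJL,WY,SS} and entanglement cost \cite{EC1,EC2}. The particular difficulty here is that the usual way to amplify a test, by passing to a spectral projector of a related operator, leaves the cone.

We amplify tests using only sums, tensor products and permutations. An operator $T$ is regarded as the polynomial $\tau\mapsto\Tr[T\tau^{\otimes n}]$. We first show that if this polynomial attains its maximum exactly at $\rho$, then its likelihood ratio is achieved by tests that accept $\rho^{\otimes n}$ almost surely. A test that succeeds with subexponential probability is only nearly maximal at $\rho$. However, a small penalty term gives it an exact maximum at a nearby state, and a volume estimate shows that these nearby states cannot avoid a set of positive measure. Our results are as follows.

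\medskip\noindent\textbf{Summary of Main Results.}
All systems are finite dimensional. The cones are closed and convex, are preserved by tensor products and permutations, and have the single-copy identity as an interior point.
\begin{enumerate}
\item For every alternative $\sigma$, the exponential strong converse, and hence the AEP, holds at almost every $\rho$ (Theorem~\ref{thm:main}).
\begin{itemize}
\item The same holds for composite alternatives that are compatible with the cone, such as all separable states under separable measurements.
\item On full-rank states, the strong converse rate is exactly the upper semicontinuous envelope of the Stein exponent.
\end{itemize}
\item If $\sigma$ has full rank, the exponential strong converse holds at the following states (Theorem~\ref{thm:bipartite}).
\begin{itemize}
\item For Schmidt number at most $R^n$, with any $R>1$: every $\rho$.
\item For the PPT cone: every NPT state, and every full-rank state whose partial transpose has a kernel of dimension at most one.
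\item For the separable cone: every distillable state, every interior separable state, and every full-rank two-qubit state.
\item For each of these cones: any state mixed with white noise, at all but countably many noise levels.
\end{itemize}
\item There are cones of the above kind on a qubit for which the exponent between two full-rank states depends on the tolerated error (Theorem~\ref{thm:counter}).
\end{enumerate}
We do not decide whether the separable and PPT cones themselves have exceptional states, and our results do not cover LOCC measurements.

\section{Notation \& Background}

A single system is a Hilbert space $\cH$ of dimension $d\geq2$, and $\pi:=I/d$. The Hermitian operators of trace one form an affine space $\mathbb{A}$ of dimension $d_*:=d^2-1$. Gradients and volumes on $\mathbb{A}$ refer to the Hilbert--Schmidt inner product $\langle\cdot,\cdot\rangle$, whose norm is $\|\cdot\|$. Logarithms are natural, $h$ is the binary entropy, and $\Gamma$ is the partial transpose.

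\subsection{Cones, Tests, and Alternatives}

\begin{definition}
A sequence $\cK$ of closed convex cones $\cK_n\subseteq\Pos(\cH^{\otimes n})$ is \emph{admissible} if each $\cK_n$ is invariant under permutations of the systems, $T\otimes T'\in\cK_{n+m}$ whenever $T\in\cK_n$ and $T'\in\cK_m$, and $I$ is an interior point of $\cK_1$ in $\Herm(\cH)$.
\end{definition}

For $\cH=A\otimes B$, the cones $\Sep(A^n{:}B^n)$ and $\PPT(A^n{:}B^n)$ are admissible. So are the entanglement rank cones $\Ent_{\lfloor R^n\rfloor}(A^n{:}B^n)$, $R\geq 1$, of positive operators with Schmidt number at most $R^n$. In each case the interior condition follows from the separable ball around the identity \cite{GB}. Multipartite separable operators and nonnegative combinations of stabilizer states give further examples.

Throughout, we fix admissible sequences $\cK\subseteq\cL$. A \emph{test} on $n$ systems is an operator $T$ with
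\[ T\in\cK_n,\qquad I-T\in\cL_n . \]
The choice $\cL=\cK$ restricts both outcomes of the measurement. The choice $\cL=\Pos$ restricts only the accepting outcome, as in \cite{GC}.

\begin{definition}
An \emph{alternative} is a sequence of nonempty permutation-invariant sets $\cF_n$ of states on $\cH^{\otimes n}$ such that $\beta(T):=\sup_{\sigma_n\in\cF_n}\Tr[T\sigma_n]$ satisfies the compatibility condition
\begin{equation}\label{eq:submult}
\beta(T\otimes T')\leq\beta(T)\beta(T')\qquad(T\in\cK_n,\ T'\in\cK_m).
\end{equation}
It is \emph{stable} if it is closed under discarding systems and under appending a fixed full-rank state $\sigma_0$.
\end{definition}

Conditions like \eqref{eq:submult} appear in \cite{BHLP,FFF}. The main example is $\cF_n=\{\sigma^{\otimes n}\}$, which is an alternative for every $\sigma$ and is stable when $\sigma$ has full rank. The separable states form a stable alternative for $\cK=\Sep$, because conditioning a separable state on a separable outcome leaves it separable.

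\subsection{Two Rates}

The cone-restricted hypothesis testing divergence and the Stein exponent are
\begin{align*}
D_h^{\ve}(\rho^{\otimes n}\|\cF_n)&:=-\log\min\{\beta(T):T\text{ a test},\ \Tr[T\rho^{\otimes n}]\geq1-\ve\},\\
E(\rho)&:=\inf_{0<\ve<1}\ \liminf_{n\to\infty}\frac1nD_h^{\ve}(\rho^{\otimes n}\|\cF_n)\ \in[0,\infty].
\end{align*}
The set of tests is compact, so $D_h^\ve$ is upper semicontinuous in $\rho$ and $E$ is Borel measurable.

For $r\geq0$, let $p_n(\rho,r)$ be the largest value of $\Tr[T\rho^{\otimes n}]$ over tests with $\beta(T)\leq e^{-nr}$. It is at least $e^{-nr}$. A product of tests is a test, since $I-T\otimes T'=(I-T)\otimes I+T\otimes(I-T')$. Hence $p_n$ is supermultiplicative, and we may define
\[ \SC(\rho,r):=\lim_{n\to\infty}-\frac1n\log p_n(\rho,r)=\inf_n-\frac1n\log p_n(\rho,r),\qquad
E^\dagger(\rho):=\sup\{r:\SC(\rho,r)=0\}. \]
For $r>E^\dagger(\rho)$, every test with $\beta(T)\leq e^{-nr}$ accepts $\rho^{\otimes n}$ with probability at most $e^{-n\,\SC(\rho,r)}$, which decays exponentially. It follows that for all $\ve\in(0,1)$,
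\begin{equation}\label{eq:sandwich}
E(\rho)\leq\liminf_n\frac1nD_h^\ve(\rho^{\otimes n}\|\cF_n)\leq\limsup_n\frac1nD_h^\ve(\rho^{\otimes n}\|\cF_n)\leq E^\dagger(\rho).
\end{equation}
We say the \emph{exponential strong converse holds at $\rho$} if $E(\rho)=E^\dagger(\rho)$. We will also use the envelope
\[ \overline E(\rho):=\lim_{\delta\downarrow0}\ \sup\{E(\tau):\tau\text{ a state},\ \|\tau-\rho\|\leq\delta\}. \]

\subsection{Positive Polynomials}

We need one result from real algebra, due to Krivine \cite{Krivine} (see also \cite[Theorem 5.4.4]{Marshall}).

\begin{proposition}[Representation Theorem]\label{prop:krivine}
Let $\mathcal S$ be a set of real polynomials on a finite-dimensional affine space that contains the nonnegative constants and is closed under sums and products. Suppose that for every polynomial $p$ there is a constant $C$ with $C+p\in\mathcal S$. Then every polynomial that is strictly positive on $\{x:s(x)\geq0\text{ for all }s\in\mathcal S\}$ belongs to $\mathcal S$.
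\end{proposition}

\section{Cone-Restricted Tests as Polynomials}

The \emph{symbol} of $T\in\Herm(\cH^{\otimes n})$ is the polynomial $t(\tau):=\Tr[T\tau^{\otimes n}]$ on $\mathbb A$. Let $\hK_n$ and $\hL_n$ be the sets of symbols of $\cK_n$ and $\cL_n$. These are convex cones that increase with $n$, and they satisfy $\hK_n\hK_m\subseteq\hK_{n+m}$ and $\hL_n\hL_m\subseteq\hL_{n+m}$.

Averaging an operator over permutations preserves its symbol and its membership in the cones, and does not increase $\beta$. By polarization, a permutation-invariant operator on $n$ systems is determined by its symbol. Therefore
\[ t\text{ is the symbol of a test on }n\text{ systems}\iff t\in\hK_n\text{ and }1-t\in\hL_n , \]
and we call such a $t$ a test as well. We write $\beta_n(t)$ for the value of $\beta$ on the invariant operator with symbol $t$. It is sublinear, and \eqref{eq:submult} gives $\beta_{n+m}(tt')\leq\beta_n(t)\beta_m(t')$ for $t\in\hK_n$ and $t'\in\hK_m$.

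Since $I$ is interior to $\cK_1$, we may fix $c\in(0,\frac12]$ such that, for every state $\omega$ and every traceless Hermitian $v$ with $\|v\|\leq1$,
\begin{equation}\label{eq:linear}
1+c\langle v,\tau-\omega\rangle\in\hK_1 .
\end{equation}
These symbols have $\beta_1\leq2$. Put $\kappa:=c^2/d_*$. Multiplying the symbols for $v$ and $-v$ and averaging over an orthonormal basis gives
\begin{equation}\label{eq:g}
g_\omega(\tau):=1-\kappa\|\tau-\omega\|^2\in\hK_2,\qquad\beta_2(g_\omega)\leq4 .
\end{equation}

The natural domain of these polynomials is
\[ \Sigma:=\{\tau\in\mathbb A:p(\tau)\geq0\text{ for all }n\text{ and all }p\in\hL_n\}. \]
It contains all states, so every full-rank state is an interior point. It may be larger: for $\cL=\Sep$ it also contains the partial transposes of states. By \eqref{eq:linear}, $c\|\tau-\omega\|\leq1$ on $\Sigma$, so $\Sigma$ is compact and $0<g_\omega\leq1$ there. Every test satisfies $0\leq t\leq1$ on $\Sigma$. We will not need a more explicit description of $\Sigma$.

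\begin{proposition}\label{prop:positive}
A polynomial that is strictly positive on $\Sigma$ belongs to $\hL_n$ for some $n$.
\end{proposition}
\begin{proof}
Let $\mathcal S=\bigcup_n\hL_n$. The polynomials $p$ with $C\pm p\in\mathcal S$ for some $C$ form an algebra, because
\[ 2(CC'\pm pp')=(C+p)(C'\pm p')+(C-p)(C'\mp p'). \]
By \eqref{eq:linear} this algebra contains the affine functions, and so it contains all polynomials. Now apply Proposition~\ref{prop:krivine}.
\end{proof}

Symbols also have some regularity that is uniform in the number of systems.

\begin{proposition}\label{prop:regular}
Let $t$ be the symbol of a nonzero $T\in\Pos(\cH^{\otimes n})$, and let $\phi:=\frac1n\log t$. At any state $\tau\geq\mu I$ with $\mu>0$, we have $\|\nabla\phi(\tau)\|\leq1/\mu$ and
\begin{equation}\label{eq:semiconvex}
\phi(\tau+v)\geq\phi(\tau)+\langle\nabla\phi(\tau),v\rangle-\mu^{-2}\|v\|^2
\end{equation}
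for traceless Hermitian $v$ with $\|v\|\leq\mu/2$. In particular, $\nabla^2\phi(\tau)\geq-2\mu^{-2}I$.
\end{proposition}
\begin{proof}
Let $Z=\tau^{-1/2}v\tau^{-1/2}$. Measure $Z$ on each system of the state $(\tau^{1/2})^{\otimes n}T(\tau^{1/2})^{\otimes n}/t(\tau)$. The outcomes $z_1,\dots,z_n$ satisfy $|z_i|\leq\|v\|/\mu$, and
\[ t(\tau+sv)=t(\tau)\,\mathbb E\prod_i(1+sz_i). \]
Differentiating gives $\langle\nabla\phi(\tau),v\rangle=\frac1n\sum_i\mathbb Ez_i$, which proves the gradient bound. Jensen's inequality and $\log(1+z)\geq z-z^2$ for $|z|\leq\frac12$ give \eqref{eq:semiconvex}.
\end{proof}

It follows that $\SC(\cdot,r)$ is $\mu^{-1}$-Lipschitz on the states $\tau\geq\mu I$. Its zero set is therefore closed among the full-rank states, and $E^\dagger$ is upper semicontinuous there.

\section{A Peak Is Sufficient for a Reliable Test}

We say $f\in\hK_n$ \emph{peaks at} $\rho$ if $f(\rho)=\max_\Sigma f>0$. The corresponding operator, normalized by $f(\rho)$, may be far larger than the identity, so it need not be a test. In this section we show that its likelihood ratio is nevertheless achievable. The intuition is as follows.
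\begin{enumerate}
\item If $F$ peaks with value one, then $L$ spare systems turn $F/(1+b/L)$ into a test, where $b$ is proportional to the curvature of the peak.
\item The same spare systems serve all the factors of a power $F^j$.
\item The curvature per system can be made arbitrarily small at no cost in rate.
\end{enumerate}
For $\cL=\Pos$, the postselection technique \cite{CKR} bounds an invariant positive operator by the maximum of its symbol, up to a polynomial factor. Here we need a factor close to one, and we need the bound in the order of the cone. Permutation averaging also plays a role in the strong converse for entanglement cost \cite{EC2}, and representations of polynomials with zeros are studied in general in \cite{BSS}.

In this section $\rho$ is a full-rank state, $y:=\tau-\rho$, and $g:=g_\rho$.

\begin{lemma}[Completion]\label{lem:complete}
Let $P$ be a polynomial with $P>0$ on $\Sigma\setminus\{\rho\}$ and $P=a\|y\|^2+O(\|y\|^3)$ near $\rho$, where $a>0$. Then there is an $L_0$ such that
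\[ P+\frac{2a}{\kappa L}\in\hL_{L+L_0}\qquad\text{for all integers }L\geq1 . \]
\end{lemma}
\begin{proof}
We first write $P$ as a combination of squares of linear forms. The function $\varphi:=P/\|y\|^2$ extends continuously to $\Sigma$ with $\varphi(\rho)=a$, and has a minimum $\varphi_0>0$. In orthonormal coordinates, write $P=y^{\mathsf T}M^{(0)}y$, where $M^{(0)}$ is a symmetric matrix of polynomials that equals $aI$ at $\rho$. Define
\[ M:=g^kM^{(0)}+\kappa(1+g+\dots+g^{k-1})P\,I . \]
Since $\kappa\|y\|^2=1-g$, we have $y^{\mathsf T}My=P$ and $M-\varphi I=g^k(M^{(0)}-\varphi I)$. The last bracket is continuous and vanishes at $\rho$, while $0<g<1$ on the rest of $\Sigma$. Hence $M\to\varphi I$ uniformly on $\Sigma$ as $k\to\infty$. Put $\zeta=\varphi_0/(4d_*)$, and fix $k$ so that every entry of $M-\varphi I$ has modulus less than $\zeta$ on $\Sigma$. In the identity
\[ P=\sum_i\big(M_{ii}-2(d_*-1)\zeta\big)y_i^2+\sum_{i<j}\sum_\pm\big(\zeta\pm\tfrac12M_{ij}\big)(y_i\pm y_j)^2 , \]
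all the coefficients are then strictly positive on $\Sigma$. After rescaling,
\[ P=\sum_\alpha s_\alpha\ell_\alpha^2,\qquad\ell_\alpha=c\langle v_\alpha,y\rangle,\qquad\|v_\alpha\|=1,\qquad s_\alpha>0\text{ on }\Sigma . \]
Let $s=\sum_\alpha s_\alpha$. Comparing the traces of the quadratic parts at $\rho$ gives $c^2s(\rho)=ad_*$, that is, $s(\rho)=a/\kappa$. Put $b=2a/\kappa$. Then $b-s>0$ near $\rho$, so $b-s+CP>0$ on all of $\Sigma$ for some $C>0$. By Proposition~\ref{prop:positive}, this polynomial and all the $s_\alpha$ lie in $\hL_{L_0-1}$ for some $L_0$.

Next we approximate the squares. By \eqref{eq:linear}, $(1\pm\ell_\alpha)/2$ are the symbols of a measurement in $\cK_1$ with outcomes $\pm1$. Perform it on $L+1$ systems. The expected square of the average outcome is a nonnegative combination of products of these symbols, and it equals $\ell_\alpha^2+(1-\ell_\alpha^2)/(L+1)$. Rescaling, $\ell_\alpha^2+1/L\in\hK_{L+1}$. Therefore
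\[ \Big(1+\frac CL\Big)P+\frac bL=\sum_\alpha s_\alpha\Big(\ell_\alpha^2+\frac1L\Big)+\frac1L(b-s+CP)\in\hL_{L+L_0}. \]
Dividing by $1+C/L$ and adding a nonnegative constant gives the claim.
\end{proof}

\begin{lemma}[Flattening]\label{lem:flatten}
Let $f\in\hK_n$ satisfy $f(\rho)=1$, $f\leq g$ on $\Sigma$, and $\beta_n(f)<e^{-nr}$. Let $0<\gamma<2\kappa$. Then there are integers $N\geq m\geq1$ and $F\in\hK_N$ such that
\[ F=1-\tfrac12m\gamma\|y\|^2+O(\|y\|^3),\qquad F<1\text{ on }\Sigma\setminus\{\rho\},\qquad\beta_N(F)\leq e^{-Nr}. \]
\end{lemma}
\begin{proof}
As $\rho$ is interior to $\Sigma$, there are orthonormal coordinates in which $f=1-\frac12\sum_i\mu_iy_i^2+O(\|y\|^3)$ with $\mu_i\geq2\kappa$. For large $m$, put $k=\lceil m^{2/3}\rceil$, define $\theta_i>0$ by $k(k-1)\theta_i^2=m(\mu_i-\gamma)$, and let
\[ G:=\prod_{i=1}^{d_*}\frac{(1+\theta_iy_i)^k+(1-\theta_iy_i)^k}{2},\qquad F:=f^mG,\qquad N:=mn+d_*k . \]
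Since $\theta_i\to0$, \eqref{eq:linear} gives $F\in\hK_N$ for large $m$. Since $k=o(m)$, we also have $\beta_N(F)\leq\beta_n(f)^m2^{d_*k}\leq e^{-Nr}$ for large $m$. The Taylor expansion of $F$ follows from the choice of $\theta_i$.

On $\Sigma$ we have $1\pm\theta_iy_i\geq0$, and so $G\leq\prod_i\cosh(k\theta_iy_i)$. For large $m$ this gives both
\[ G\leq\exp\Big(\frac m2\sum_i(\mu_i-\gamma/2)y_i^2\Big)\qquad\text{and}\qquad G\leq e^{O(\sqrt m)} . \]
Choose $\delta>0$, independent of $m$, so that $f\leq\exp(-\frac12\sum_i(\mu_i-\gamma/4)y_i^2)$ for $\|y\|\leq\delta$. On that part of $\Sigma$, $F\leq e^{-m\gamma\|y\|^2/8}$. On the rest, $F\leq e^{-m\kappa\delta^2+O(\sqrt m)}<1$ for large $m$.
\end{proof}

\begin{theorem}\label{thm:peak}
For every full-rank state $\rho$,
\[ E(\rho)\geq\sup\Big\{\frac1n\log\frac{f(\rho)}{\beta_n(f)}:\ n\geq1,\ f\in\hK_n\text{ peaks at }\rho\Big\}, \]
with equality if $\cL=\cK$.
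\end{theorem}
\begin{proof}
Let $f$ peak at $\rho$ with $f(\rho)=1$, and let $r>0$ satisfy $\beta_n(f)<e^{-nr}$. It suffices to show $E(\rho)\geq r$. Replacing $f$ by $f^ig$ and $n$ by $in+2$, for large $i$, preserves this strict inequality. So we may assume $f\leq g$ on $\Sigma$.

Fix $\ve,\eta\in(0,1)$, and take $F$ from Lemma~\ref{lem:flatten} with $\gamma=\kappa\eta\ve$. For $j\geq1$, put $L=\lceil\eta jm\rceil$ and $\theta=1+m\gamma/(\kappa L)$. Lemma~\ref{lem:complete} with $P=1-F$ gives $\theta-F\in\hL_{L+L_0}$, where $L_0$ does not depend on $j$. Let $t:=(F/\theta)^j\in\hK_{jN}$. Then
\[ 1-t=\frac{\theta-F}{\theta}\sum_{i=0}^{j-1}(F/\theta)^i\in\hL_{jN+L+L_0}. \]
Thus $t$ is a test on $n_j:=jN+L+L_0\leq(1+\eta)jN+O(1)$ systems, with
\[ t(\rho)=\theta^{-j}\geq e^{-\gamma/(\kappa\eta)}\geq1-\ve,\qquad\beta_{n_j}(t)\leq e^{-jNr}. \]
The lengths $n_j$ have bounded gaps, and we pad with identities to reach the other lengths. Hence $\liminf_n\frac1nD_h^\ve\geq r/(1+\eta)$. As $\ve$ and $\eta$ were arbitrary, $E(\rho)\geq r$.

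Now suppose $\cL=\cK$. Take an optimal test $t$ on $n$ systems for $\ve=1/k$, and scale it down so that $t(\rho)=1-1/k$. Then $f=t^{k-1}(1-t)\in\hK_{kn}$ peaks at $\rho$, with $f(\rho)\geq1/(ek)$ and $\beta_{kn}(f)\leq\beta_n(t)^{k-1}$. Letting $n\to\infty$ shows that the supremum is at least $(1-1/k)E(\rho)$ for every $k\geq2$.
\end{proof}

\section{The Strong Converse Holds at Almost Every State}

Any test can be given a peak near a chosen state by multiplying it by a power of \eqref{eq:g}.

\begin{lemma}\label{lem:slide}
Let $t\neq0$ be a test on $n$ systems, $\omega$ a state, and $k\geq1$. Suppose $tg_\omega^k$ attains its maximum $V$ over $\Sigma$ at $\tau$. Then $\kappa k\|\tau-\omega\|^2\leq-\log V$. If $\tau$ is a full-rank state, then
\[ E(\tau)\geq\frac{\log V-\log\beta_n(t)-k\log4}{n+2k}. \]
\end{lemma}
\begin{proof}
The first claim follows from $t\leq1$ and $g_\omega(\tau)\leq e^{-\kappa\|\tau-\omega\|^2}$. The second is Theorem~\ref{thm:peak} applied to $tg_\omega^k\in\hK_{n+2k}$.
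\end{proof}

We will always take $k=\lceil\eta n\rceil$. The resulting rate is
\[ r_\eta:=\frac{r-\eta\log4}{1+2\eta}, \]
which tends to $r$ as $\eta\downarrow0$. To prove the main theorem we vary $\omega$ and estimate the volume of the set of peaks. This is the contact set argument behind Jensen's lemma in the theory of viscosity solutions \cite[Lemma A.3]{CIL}; see also \cite{Savin}.

\begin{theorem}[Generic Strong Converse]\label{thm:main}
Let $\cK\subseteq\cL$ be admissible, and let $\cF$ be any alternative.
\begin{enumerate}
\item At every full-rank state, $E^\dagger(\rho)=\overline E(\rho)$.
\item At Lebesgue-almost every state, $E^\dagger(\rho)=E(\rho)$. At each such state,
\[ \lim_{n\to\infty}\frac1nD_h^\ve(\rho^{\otimes n}\|\cF_n)=E(\rho)\qquad\text{for all }\ve\in(0,1). \]
\end{enumerate}
\end{theorem}
\begin{proof}
For Item 1, we have $\overline E\leq E^\dagger$ because $E\leq E^\dagger$ and $E^\dagger$ is upper semicontinuous on full-rank states. Conversely, let $0\leq r<E^\dagger(\rho)$. There are tests $t_n$ with $\beta_n(t_n)\leq e^{-nr}$ and $t_n(\rho)=e^{-o(n)}$. Lemma~\ref{lem:slide} with $\omega=\rho$ gives points $\tau_n\to\rho$. They are eventually full-rank states, so $\liminf_nE(\tau_n)\geq r_\eta$. Letting $\eta\downarrow0$ gives $\overline E(\rho)\geq r$.

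Suppose Item 2 fails. The singular states form a null set. By inner regularity there are then numbers $0<r'<r$ and a compact set $\mathcal B$ of full-rank states, with $\vol(\mathcal B)>0$, on which
\[ E<r'\qquad\text{and}\qquad\SC(\cdot,r)=0 . \]
Fix $\eta>0$ with $r_\eta>r'$, and $\mu>0$ with $\omega\geq2\mu I$ for all $\omega\in\mathcal B$.

We first find tests that work on all of $\mathcal B$ at once. Take a finite $\delta$-net of $\mathcal B$ and average the optimal tests for its points. The average $t_n$ is a test with $\beta_n(t_n)\leq e^{-nr}$. By Proposition~\ref{prop:regular}, $\phi_n:=\frac1n\log t_n\geq-\delta/\mu-o(1)$ on $\mathcal B$. Letting $\delta$ decrease slowly with $n$, we may assume $\phi_n\to0$ uniformly on $\mathcal B$.

Let $\mathcal C_n$ be the compact set of points that maximize $t_ng_\omega^k$ over $\Sigma$ for some $\omega\in\mathcal B$. Each of these maxima is at least $t_n(\omega)$. By Lemma~\ref{lem:slide}, $\mathcal C_n$ lies within distance $o(1)$ of $\mathcal B$. For large $n$, its points are therefore states $\tau\geq\mu I$ with $E(\tau)\geq r_\eta-o(1)>r'$. In particular, $\mathcal C_n$ is disjoint from $\mathcal B$. The volume of the $\delta$-neighborhood of a compact set tends to the volume of the set as $\delta\downarrow0$. Hence
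\begin{equation}\label{eq:small}
\vol(\mathcal C_n)\to0 .
\end{equation}

We now bound the same volume from below. Let $\psi(y)=-\log(1-\kappa\|y\|^2)$. Then $\nabla^2\psi\geq2\kappa I$, and $\nabla\psi$ is a diffeomorphism from the open ball of radius $\kappa^{-1/2}$ onto $\mathbb R^{d_*}$. On the full-rank states, define the smooth map
\[ \Psi_n(\tau):=\tau-(\nabla\psi)^{-1}\Big(\frac nk\nabla\phi_n(\tau)\Big). \]
Let $\tau\in\mathcal C_n$ be a maximizer for $\omega$. It is a local maximum of $n\phi_n-k\psi(\cdot-\omega)$, and the first-order condition reads $\Psi_n(\tau)=\omega$. Thus $\Psi_n(\mathcal C_n)=\mathcal B$. With $H=\nabla^2\psi(\tau-\omega)$, the derivative of $\Psi_n$ at $\tau$ is similar to
\[ I-\frac nkH^{-1/2}\,\nabla^2\phi_n(\tau)\,H^{-1/2}. \]
The eigenvalues of this matrix are nonnegative by the second-order condition. They are at most $1+(\kappa\eta\mu^2)^{-1}$ by Proposition~\ref{prop:regular}. The area formula now gives
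\[ \vol(\mathcal B)\leq\int_{\mathcal C_n}|\det D\Psi_n|\leq\big(1+(\kappa\eta\mu^2)^{-1}\big)^{d_*}\vol(\mathcal C_n). \]
The constant does not depend on $n$, which contradicts \eqref{eq:small}. The AEP follows from \eqref{eq:sandwich}.
\end{proof}

The strong converse can also be expressed entropically. For $\alpha\geq1$, let
\[ D^{\cK,\infty}_\alpha(\rho\|\sigma):=\lim_{n\to\infty}\frac1n\sup_{\mathcal M}D_\alpha\big(\mathcal M(\rho^{\otimes n})\|\mathcal M(\sigma^{\otimes n})\big), \]
where $\mathcal M$ ranges over measurements with all elements in $\cK_n$, and $D_\alpha$ is the classical R\'enyi divergence. The limit exists by superadditivity. For $\Sep$ and $\PPT$ these are the regularized divergences of \cite{RSB}.

\begin{corollary}
Let $\cL=\cK$ and $\cF_n=\{\sigma^{\otimes n}\}$ with $\sigma$ of full rank. Wherever the exponential strong converse holds, and in particular at almost every $\rho$,
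\[ \lim_{\alpha\downarrow1}D_\alpha^{\cK,\infty}(\rho\|\sigma)=D_1^{\cK,\infty}(\rho\|\sigma)=E(\rho). \]
\end{corollary}
\begin{proof}
The outcome distributions of an optimal test have relative entropy at least $(1-\ve)D_h^\ve-\log2$. Hence $E\leq D_1^{\cK,\infty}\leq D_\alpha^{\cK,\infty}$. Let $r>E^\dagger(\rho)$ and $\rho\leq\lambda\sigma$. For a measurement with outcome distributions $p$ and $q$, the event $\{p>e^{nr}q\}$ is a test with $\beta\leq e^{-nr}$. Therefore
\[ \sum_xp_x^\alpha q_x^{1-\alpha}\leq e^{(\alpha-1)nr}+\lambda^{(\alpha-1)n}e^{-n\,\SC(\rho,r)} . \]
For $\alpha$ close to one the second term is at most one, so $D_\alpha^{\cK,\infty}\leq r$.
\end{proof}

\section{Separable, PPT, and Entanglement Rank Cones}

By Theorem~\ref{thm:main}, a full-rank state is exceptional only if arbitrarily close states have a Stein exponent larger by a fixed amount. We now rule this out by converting $\rho$ into those states at a small cost. Spending a small fraction of the copies in this way follows Vidal's approach to the continuity of asymptotic entanglement measures \cite{Vidal}. In this section the alternative is stable, and $\lambda$ is a constant with $I\leq\lambda\sigma_0$.

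\subsection{Moving Between Nearby States}

A channel $\Xi$ from $k$ to $l$ systems is \emph{free} if, for every $n\geq0$, the map $\Xi^*\otimes\mathrm{id}$ sends $\cK_{l+n}$ into $\cK_{k+n}$ and $\cL_{l+n}$ into $\cL_{k+n}$. Free channels pull tests back to tests. They include permutations and partial traces, and they are closed under mixtures, compositions and tensor products.

\begin{definition}
A state $\tau$ is \emph{$w$-reachable} from $\rho$ if, for all large $N$, there is a free channel $\cE_N$ from $N+N'$ to $N$ systems, with $N'\leq wN$, such that
\begin{enumerate}
\item $\|\cE_N(\rho^{\otimes(N+N')})-\tau^{\otimes N}\|_1\to0$;
\item each Kraus operator of $\cE_N$ is a linear combination of operators that act as the identity on all but at most $wN$ of the first $N$ systems.
\end{enumerate}
\end{definition}

For example, if $\Xi$ is a free channel from $k$ systems to one, then
\begin{equation}\label{eq:replace}
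(1-s)\rho+s\,\Xi(\rho^{\otimes k})\quad\text{is $2ks$-reachable from }\rho .
\end{equation}
To see this, mark each of $N$ systems independently with probability $s$. If at most $2sN$ are marked, replace them by outputs of $\Xi$ on the spare systems. Otherwise, leave the $N$ systems unchanged.

\begin{proposition}\label{prop:transfer}
If $\tau$ is $w$-reachable from $\rho$ and $w\leq\frac12$, then
\[ E(\tau)\leq(1+w)E(\rho)+h(w)+w\log(d^2\lambda). \]
\end{proposition}
\begin{proof}
Let $m=\lfloor wN\rfloor$. By discarding unused systems we may take $N'=m$. For a set $S$ of $m$ of the first $N$ positions, let $\Pi_S$ project the input and output at every position outside $S$ onto the maximally entangled state. These projectors commute. The Choi operator $J$ of $\cE_N$ has trace $d^{N+m}$ and is supported in the span of their ranges. Hence $J\leq d^{N+m}\sum_S\Pi_S$.

The operator $d^{N-m}\Pi_S$ is the Choi operator of the map that keeps those $N-m$ positions, traces out all other inputs, and outputs $I$ at each position in $S$. Since $I\leq\lambda\sigma_0$, stability gives, for every test $T$,
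\[ \beta(\cE_N^*(T))\leq\binom Nm(d^2\lambda)^m\beta(T). \]
The test $\cE_N^*(T)$ accepts $\rho^{\otimes(N+m)}$ with probability $\Tr[T\tau^{\otimes N}]+o(1)$. Taking rates proves the claim.
\end{proof}

At a full-rank state, it suffices to be able to move in half of the directions.

\begin{proposition}\label{prop:half}
Let $\rho$ have full rank, and let $\mathcal R$ be the convex set of single-system states $\Xi(\rho^{\otimes k})$ with $k\geq1$ and $\Xi$ free. If the cone generated by $\mathcal R-\rho$ contains an open half-space $\{y:\langle\nu,y\rangle>0\}$ of traceless Hermitian operators, with $\|\nu\|=1$, then $E^\dagger(\rho)=E(\rho)$.
\end{proposition}
\begin{proof}
Let $0\leq r<E^\dagger(\rho)$. Take tests $t_n$ with $\beta_n(t_n)\leq e^{-nr}$ and $\phi_n(\rho)\to0$, where $\phi_n=\frac1n\log t_n$. Since $\phi_n\leq0$ on states, \eqref{eq:semiconvex} forces $\nabla\phi_n(\rho)\to0$. Hence
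\[ \liminf_n\phi_n(\rho+y)\geq-C\|y\|^2 \]
for small $y$, where $C>0$ depends only on $\rho$.

Fix $\eta>0$ and put $\theta=\eta\kappa/(C+\eta\kappa)$. Apply Lemma~\ref{lem:slide} with $\omega=\rho+\delta\nu$ for small $\delta>0$, and call the maximizer $\tau_n$ and the maximum $V_n$. Evaluating at $\rho+\theta\delta\nu$ gives
\[ \limsup_n-\frac1n\log V_n\leq C\theta^2\delta^2-\eta\log\big(1-\kappa(1-\theta)^2\delta^2\big)=\eta\kappa(1-\theta)\delta^2+O(\delta^4). \]
So for small $\delta$ and then large $n$, we have $E(\tau_n)\geq r_\eta-O(\delta^2)$ and
\[ \tau_n\in\rho+\delta\mathcal Y,\qquad\mathcal Y:=\{y:\|y-\nu\|^2\leq1-\theta/2\}. \]

The set $\mathcal Y$ is a compact subset of the open half-space and does not depend on $\delta$. It lies in a polytope with vertices $a_i(\xi_i-\rho)$, where $a_i>0$ and $\xi_i\in\mathcal R$. With $a=\max_ia_i$, it follows that $\tau_n=(1-a\delta)\rho+a\delta\xi$, where $\xi$ is a mixture of $\rho$ and the finitely many $\xi_i$. By \eqref{eq:replace}, $\tau_n$ is $O(\delta)$-reachable from $\rho$. Letting $\delta\downarrow0$ in Proposition~\ref{prop:transfer} gives $E(\rho)\geq r_\eta$. Finally, let $\eta\downarrow0$.
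\end{proof}

\subsection{Specific Cases}

Now let $\cH=A\otimes B$ with both dimensions at least two. Let $\cK$ be $\Sep$, $\PPT$ or $\Ent_{\lfloor R^n\rfloor}$, and let $\cL$ be $\cK$ or $\Pos$. These cones are preserved by separable completely positive maps, so every LOCC channel that does not increase the number of systems is free. Let $\Phi$ be an ebit on fixed two-dimensional subspaces of $A$ and $B$. When free channels can distill $\Phi$, no rank assumption is needed.

\begin{proposition}\label{prop:distill}
For these cones, suppose $\Phi$ is a limit of states $\Xi(\rho^{\otimes k})$ with $\Xi$ free. Then $E^\dagger(\rho)=E(\rho)$.
\end{proposition}

The proof is given in the Appendix. We now collect the consequences.

\begin{theorem}\label{thm:bipartite}
Let $\cL$ be $\cK$ or $\Pos$, and let the alternative be stable, for example $\sigma^{\otimes n}$ with $\sigma$ of full rank. The exponential strong converse holds at $\rho$ in each of the following cases.
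\begin{enumerate}
\item $\cK=\Ent_{\lfloor R^n\rfloor}$ with $R>1$, and $\rho$ is arbitrary.
\item $\cK=\PPT$, and $\rho$ either is NPT or has full rank with $\dim\ker\rho^\Gamma\leq1$.
\item $\cK=\Sep$, and $\rho$ is LOCC distillable, or is interior to the separable states, or is a full-rank two-qubit state.
\end{enumerate}
Moreover, for each of these cones and every state $\rho$, it holds at $\rho_s:=(1-s)\rho+s\pi$ for all but countably many $s\in[0,1]$.
\end{theorem}
\begin{proof}
For Item 1, choose $k$ with $R^{k-1}\geq2$, and let $\Xi$ discard $k$ systems and prepare $\Phi$. The map $\Xi^*\otimes\mathrm{id}$ at most doubles the Schmidt number, so $\Xi$ is free. Proposition~\ref{prop:distill} therefore applies to every state.

For Item 2, PPT channels are free, and they distill every NPT state \cite{EVWW}. If $\rho>0$ and $\rho^\Gamma\geq0$, we use Proposition~\ref{prop:half}, noting that $\mathcal R$ contains all PPT states. When $\rho^\Gamma>0$, these include a neighborhood of $\rho$. When $\ker\rho^\Gamma$ is spanned by a vector $x$, they include $\rho+\delta y$ for small $\delta>0$ whenever $\langle x|y^\Gamma|x\rangle>0$. These directions form an open half-space, which contains $\pi-\rho$.

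For Item 3, distillable states are covered by Proposition~\ref{prop:distill} and interior separable states by Proposition~\ref{prop:half}. For two qubits, entangled states are distillable and PPT states are separable \cite{HHH96,HHH97}. If $\rho>0$, then $\ker\rho^\Gamma$ contains no product vector. Every two-dimensional subspace of $\mathbb C^2\otimes\mathbb C^2$ contains one, so $\dim\ker\rho^\Gamma\leq1$ and the argument for Item 2 applies.

For the last statement, let $0\leq s<s'<1$ and $a=(s'-s)/(1-s)$. Every state close enough to $\rho_{s'}$ equals $(1-a)\rho_s+a\xi$ with $\xi$ near $\pi$, and hence separable. By \eqref{eq:replace} it is $2a$-reachable from $\rho_s$. Theorem~\ref{thm:main} and Proposition~\ref{prop:transfer} give
\[ E^\dagger(\rho_{s'})\leq\liminf_{s\uparrow s'}E(\rho_s). \]
If $E(\rho_{s'})<q<E^\dagger(\rho_{s'})$ for a rational $q$, then $s'$ is a point of $\{s:E(\rho_s)<q\}$ that is isolated from the left. A set of real numbers has only countably many such points.
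\end{proof}

The composite case has an application to entanglement distillation. A channel is \emph{dually non-entangling} if both it and its adjoint preserve the separable cone. Lami and Regula \cite{LR} showed that the distillable entanglement under these channels equals $E(\rho)$ for $\cK=\cL=\Sep$, with the separable states as the alternative.

\begin{corollary}
For almost every bipartite state, and for every state in Item 3 of Theorem~\ref{thm:bipartite}, the fidelity of dually non-entangling distillation decays exponentially at every rate above the optimal one.
\end{corollary}
\begin{proof}
Let $\Phi_m$ be maximally entangled of Schmidt rank $m$, and let $G=\Phi_m+(I-\Phi_m)/(m+1)$. Both $G$ and $I-G$ are separable. For a dually non-entangling $\Lambda$, the operator $\Lambda^*(G)$ is therefore a test with $\beta\leq2/(m+1)$. It accepts $\rho^{\otimes n}$ with probability at least $\Tr[\Phi_m\Lambda(\rho^{\otimes n})]$. Now apply Theorem~\ref{thm:main} or Theorem~\ref{thm:bipartite}.
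\end{proof}

\section{Exceptional States Exist for General Cones}

One might suspect that the exceptional set in Theorem~\ref{thm:main} is an artifact of the proof. The following example shows that it is not. It is built from a useful test whose symbol has a shallow local minimum at $\rho$.

\begin{theorem}\label{thm:counter}
Let $\rho=I/2$, $\sigma=\mathrm{diag}(3/4,1/4)$ and $\cF_n=\{\sigma^{\otimes n}\}$. There is an admissible $\cK$ such that, for both $\cL=\cK$ and $\cL=\Pos$,
\[ \limsup_n\frac1nD_h^{0.001}(\rho^{\otimes n}\|\cF_n)<0.006,\qquad\liminf_n\frac1nD_h^{0.9999}(\rho^{\otimes n}\|\cF_n)\geq\frac1{32}. \]
\end{theorem}
\begin{proof}
Let $\delta=10^{-3}$. Let $M_n=\sum_{i=1}^nZ_i$ be the sum of the Pauli $Z$ operators, and let $Q_n$ be the projector onto $\sqrt{2n}\leq|M_n|\leq n/4$. Generate $\cK$ by tensor products, permutations and nonnegative combinations from
\[ I+\delta W\quad(W\text{ traceless Hermitian},\ \|W\|_\infty\leq1),\qquad Q_n,\qquad I-\delta Q_n , \]
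omitting any $Q_n$ that is zero. Each $\cK_n$ is generated by a compact set of nonzero positive operators, so it is closed, and $\cK$ is admissible.

The operator $\delta Q_n$ is a test. By the central limit theorem, $\Tr[Q_n\rho^{\otimes n}]>0.15$ for large $n$. By Hoeffding's inequality, $\Tr[Q_n\sigma^{\otimes n}]\leq e^{-n/32}$. This proves the second claim.

For the first claim, write $t(z)$ for the symbol of $T$ at $(I+zZ)/2$, so that $\rho$ and $\sigma$ correspond to $z=0$ and $z=\frac12$. Then
\[ t'(0)=2^{-n}\Tr[TM_n],\qquad t''(0)=2^{-n}\Tr[T(M_n^2-nI)]. \]
We claim that every nonzero $T\in\cK_n$ satisfies
\begin{equation}\label{eq:cert}
\mathcal J(T):=\log\frac{t(0)}{t(1/2)}-(\log t)''(0)\leq4\delta n .
\end{equation}
We check the generators first. For $t=1+az$ with $|a|\leq\delta$, we have $\mathcal J=a^2-\log(1+a/2)\leq4\delta$. For $Q_n$, we have $t'(0)=0$ and $nt(0)\leq t''(0)\leq n$. As $\rho\leq2\sigma$, this gives $\mathcal J(Q_n)\leq n\log2-n<0$. It also gives $\mathcal J(I-\delta Q_n)\leq-\log(1-\delta)+\delta n/(1-\delta)\leq4\delta n$.

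The functional $\mathcal J$ is invariant under scaling and permutations, and it is additive on tensor products. If $T=\sum_iT_i$ and $w_i=t_i(0)/t(0)$, then the log-sum inequality and the convexity of the square give
\[ \log\frac{t(0)}{t(1/2)}\leq\sum_iw_i\log\frac{t_i(0)}{t_i(1/2)},\qquad(\log t)''(0)\geq\sum_iw_i(\log t_i)''(0). \]
Hence $\mathcal J(T)\leq\max_i\mathcal J(T_i)$, which proves \eqref{eq:cert}.

Finally, let $T$ be a test with $t(0)\geq1-\ve$. Since $M_n^2-nI$ is traceless,
\[ t''(0)=2^{-n}\Tr[(I-T)(nI-M_n^2)]\leq n\ve . \]
Then \eqref{eq:cert} gives $-\frac1n\log t(1/2)\leq4\delta+\ve/(1-\ve)+o(1)$. For $\ve=0.001$ the limit of the right side is less than $0.006$.
\end{proof}

\section{Conclusion}

Restricting the cone of measurement operators can change the exponent in Stein's lemma. We have shown that, for every admissible cone, this exponent is still a sharp threshold at almost every null state. In this generic sense, the AEP for the hypothesis testing divergence does not require the positive semidefinite cone. For entanglement rank cones with any positive growth rate, and a stable alternative, it holds at every state.

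Several questions remain. For the separable and PPT cones, we do not know whether any exceptional state exists. With a full-rank alternative, such a state would have to be undistillable or PPT, respectively. Theorem~\ref{thm:counter} shows that excluding them would require more than admissibility. The strong converse for LOCC tests is also left open, because the complement produced by Lemma~\ref{lem:complete} is separable but comes with no LOCC implementation. Lastly, the proof of Theorem~\ref{thm:main} shows that the strong converse exponent is positive without estimating it.

\appendix
\section{Appendix: Proof of Proposition~\ref{prop:distill}}

We show $E^\dagger(\rho)\leq\overline E(\rho)$ and then $\overline E(\rho)\leq E(\rho)$.

Follow a good enough free distillation channel by a local reduction to qubits, the isotropic twirl, and a little noise. This gives a free channel $\Xi$ on some number $k_0$ of systems with
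\[ \Xi(\tau^{\otimes k_0})=(1-p(\tau))\Phi+p(\tau)\frac{I_4-\Phi}3\quad\text{for all }\tau\in\mathbb A,\qquad0<p(\rho)<\frac1{20}. \]
Fix a bounded neighborhood $\mathcal U$ of $\rho$ in $\mathbb A$ on which $0<p<1/20$. For $\tau\in\mathcal U$ the output is a state, even if $\tau$ is not.

We use two LOCC protocols from \cite{BDSW}. Hashing distills ebits from such pairs at a positive rate with vanishing error. The five-qubit code deterministically turns five Bell-diagonal pairs of infidelity $p$ into one Bell-diagonal pair of infidelity at most $10p^2$. Iterating it $l$ times uses $5^l$ pairs and gives infidelity at most $2^{-2^l}$, uniformly on $\mathcal U$.

\subsection{Moving the Peak to a Full-Rank State}

Fix an operator $0\leq O\leq I$ on $j_0$ systems. The parties can distill ebits from spare systems, teleport $A^{j_0}$ to Bob, and measure $O$. For any $\zeta\in(0,\frac12)$, this gives a test $b_O$ with
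\begin{equation}\label{eq:teleport}
|b_O(\tau)-\Tr[O\tau^{\otimes j_0}]|\leq\zeta\qquad(\tau\in\mathcal U),
\end{equation}
on a number of systems polynomial in $\log(1/\zeta)$. Tests are nonnegative on $\Sigma$. Taking $j_0=1$ and $\zeta\downarrow0$ therefore shows that $\Sigma\cap\mathcal U$ consists of states.

Now let $O$ be the antisymmetric projector on $d$ systems, whose symbol is $\det\tau$. For $0<s\leq\frac12$, we have $\det\rho_s\geq\Delta:=(s/d)^d$. Let $b$ be the test in \eqref{eq:teleport} with $\zeta=\Delta/5$. It uses $K(s)$ systems, where $sK(s)\to0$ as $s\downarrow0$. It satisfies
\[ b(\rho_s)\geq\frac{4\Delta}5,\qquad b(\tau)\leq\frac{b(\rho_s)}4\quad\text{for singular }\tau\in\Sigma\cap\mathcal U . \]

Let $0\leq r<E^\dagger(\rho)$, and take tests with $\beta_n(t_n)\leq e^{-nr}$ and $t_n(\rho)=e^{-o(n)}$. Since $\rho_s\geq(1-s)\rho$, we have $t_n(\rho_s)\geq e^{-2sn-o(n)}$. Put $j=\lceil2sn\rceil$ and $k=\lceil\eta n\rceil$. Apply Lemma~\ref{lem:slide} with $\omega=\rho_s$ to the test $t_nb^j$, which uses $n+jK(s)$ systems and has $\beta\leq e^{-nr}$. The maximum satisfies
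\[ V_n\geq e^{-2sn-o(n)}b(\rho_s)^j\geq e^{-n\chi(s)-o(n)},\qquad\chi(s):=2s+2s\log\frac5{4\Delta}, \]
and $\chi(s)\to0$ as $s\downarrow0$. The maximizer $\tau_n$ satisfies $\|\tau_n-\rho_s\|^2\leq\chi(s)/(\kappa\eta)+o(1)$, so it lies in $\mathcal U$ for small $s$ and large $n$. At a singular point of $\Sigma\cap\mathcal U$ the objective is at most $4^{-j}b(\rho_s)^j$, which is less than $V_n$ for large $n$. Hence $\tau_n$ is a full-rank state, and
\[ E(\tau_n)\geq\frac{r-\chi(s)-\eta\log4}{1+2sK(s)+2\eta}-o(1). \]
Letting $n\to\infty$, then $s\downarrow0$, and then $\eta\downarrow0$ gives $\overline E(\rho)\geq r$.

\subsection{Reaching Nearby States}

Let $\tau_i\to\rho$ be states with $E(\tau_i)\to\overline E(\rho)$. Pass to a subsequence along which their eigenvalues and a choice of eigenbases converge. Then
\[ \tau_i=(1-s_i)U_i\rho U_i^*+s_i\xi_i \]
for states $\xi_i$, numbers $s_i\to0$, and unitaries $U_i\to I$. Choose a basis $W_1,\dots,W_{d^2}$ of $\Herm(\cH)$ consisting of products $P\otimes Q$ of local Hermitian unitaries. By the inverse function theorem, $U_i=\prod_\alpha e^{\mathrm i\theta_\alpha W_\alpha}$ with angles tending to zero. Fix a small $\vartheta>0$, and take $i$ so large that $s_i$ and all the $|\theta_\alpha|$ are at most $\vartheta$. We show that $\tau_i$ is $O(h(3\vartheta))$-reachable from $\rho$, with a constant independent of $i$ and $\vartheta$. Proposition~\ref{prop:transfer} then gives $\overline E(\rho)\leq E(\rho)$.

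Weak interactions are known to need little entanglement \cite{CDKL}. To control the Kraus operators as well, we use the fractional query construction of \cite{CGMSY}. Consider one rotation $e^{\mathrm i\theta W}$ with $W=P\otimes Q$. Changing the sign of $P$ if necessary, assume $\theta\geq0$. Prepare a qubit in the state
\[ |a\rangle\propto\sqrt{\cos\theta}\,|0\rangle+\sqrt{\sin\theta}\,|1\rangle, \]
use it to control $\mathrm iW$, and measure it in the basis $\{|a\rangle,|a^\perp\rangle\}$. The first outcome applies $e^{\mathrm i\theta W}$. The second applies the known unitary $(I-\mathrm iW)/\sqrt2$, and it occurs with an input-independent probability of at most $2\theta$.

To rotate $N$ systems, Alice prepares the normalized projection of $|a\rangle^{\otimes N}$ onto strings of weight at most $3\vartheta N$. Since $|\langle1|a\rangle|^2\leq\vartheta$, the projection changes the state by $o(1)$. The subspace has dimension at most $e^{Nh(3\vartheta)}$. She applies the controlled operators $\mathrm iP$ and teleports the compressed register. Bob decodes it into the same subspace, applies the controlled operators $Q$, and measures. If at most $3\vartheta N$ systems have the second outcome, the parties correct those systems by teleporting them back and forth. Otherwise they make no correction, an event whose probability tends to zero.

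After all $d^2$ rotations, they mark each system with probability $s_i$. If at most $3\vartheta N$ systems are marked, they replace these by $\xi_i$, again using teleportation. With perfect ebits, this turns $\rho^{\otimes N}$ into $\tau_i^{\otimes N}$ up to a vanishing error, and it consumes $O(h(3\vartheta))N$ ebits. By $\Xi$ and hashing, these ebits can be distilled in advance, with vanishing error, from $O(h(3\vartheta))N$ spare copies of $\rho$. The resulting channel is free.

It remains to check the condition on Kraus operators. Whatever the state of the spare systems, each controlled operation is a sum of terms that act on at most $3\vartheta N$ of the $N$ systems. Each branch of a correction, or of the final replacement, also acts on at most $3\vartheta N$ of them. Every Kraus operator is therefore a linear combination of operators that act on at most $(9d^2+3)\vartheta N$ of the first $N$ systems. This proves reachability, and with it the proposition.\hfill$\square$

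\end{document}
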